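# Necessary and Sufficient Conditions for Passive Rendering of Coupled Springs by Velocity-Sourced Series Elastic Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known inequalities decide whether one series elastic actuator (SEA) renders a spring passively under velocity-sourced impedance control. We ask what happens when the spring couples several SEAs, as a Cartesian stiffness does. For the standard linear model, with stable torque loops and no link-side damping, we derive *necessary and sufficient conditions* for any number of joints. These include two *equalities*: the torque loops of coupled joints must have the same low-frequency constant and the same high-frequency constant. If the second equality fails, some purely inertial load destabilizes the system. The same holds for the first when the stiffness matrix is positive definite and all integral gains are positive. We also prove that all springs below a diagonal bound are rendered passively if and only if this holds for every set of at most three joints. Finally, we show that under coupling, motor damping can destroy passivity even without integrators, and we give a model-based tuning that approaches the physical stiffness limit.

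## I. Introduction

A robot in contact with a person must remain stable under loads that are not known in advance. Passivity of its output impedance is the usual way to secure this [2]. Series elastic actuation is widely used in such robots, often under velocity-sourced impedance control (VSIC). In VSIC, an impedance loop commands a torque loop, which commands a motor velocity loop [3].

Tosun and Patoglu [1] determined when one SEA under VSIC renders a spring passively. Their conditions bound the motor inertia, the motor damping and the virtual stiffness. The spring in their analysis is attached to a fixed point.

In applications, the other end of the spring often moves with another actuator. This happens with an oblique virtual fixture, a biarticular virtual spring in an exoskeleton, or a virtual coupling between two devices. Each joint keeps its own cascade, but the virtual stiffness is a non-diagonal matrix. This leads to our question:

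*If every joint satisfies the conditions of [1], which springs between the joints can be rendered passively?*

In this paper, we answer this question for the model of [1]. For generic gains, no coupling is passive, however weak it is. We determine exactly which gains and couplings are passive (Proposition 1) and show that the obstruction can cause instability in free motion (Proposition 2). We then characterize when a whole range of stiffness matrices can be rendered (Proposition 3), quantify the effects of dissimilar joints and of damping (Propositions 4 and 5), and give a tuning rule (Proposition 6).

Section II places these results among earlier ones, and Section III describes the model. Section IV contains the passivity analysis. Section V studies the renderable range and gives design guidelines. Section VI discusses an example and the limits of the model, and Section VII concludes.

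## II. Related Work

Vallery *et al.* [4] gave sufficient conditions for the passivity of VSIC and showed that the physical stiffness bounds the virtual one. Tagliamonte and Accoto [5] relaxed these conditions. Tosun and Patoglu [1] obtained exact conditions and proved that two integrators impose an upper bound on the motor damping.

Later, Kenanoglu and Patoglu extended the stiffness bound to causal controllers in general [6] and explained the passivity bounds through passive physical realizations [7]. Rampeltshammer *et al.* [8] compared the passivity of several torque controllers. All of these analyses concern one actuator.

For several joints, Albu-Schäffer *et al.* [9] achieve passivity with a different architecture, which computes the spring torque from motor-side positions. Zhao and Sentis [10] give sufficient conditions for whole-body control with delays. We know of no exact conditions for coupled joints under VSIC.

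We borrow several ideas. The polynomial test extends the one in [1]. The instability mechanism is the classical one behind Merkin's theorem, in which a skew-symmetric force destabilizes modes of equal frequency [11]. The sufficiency part of Lemma 2 is a multiplier argument. Graphical stability certificates for heterogeneous networks appear in [12], and converse multiplier theorems for other uncertainty classes appear in [13]. The constant in Lemma 3 is that of Strang's bound for Jordan products [14].

## III. System Description

Joint $i\in\{1,\dots,n\}$ has motor inertia $J_i>0$, motor damping $b_i\ge0$ and physical stiffness $K_i>0$. Its motor angle is $\theta_i$, its output angle is $q_i$, and its spring torque is $\tau_i=K_i(\theta_i-q_i)$. Each joint runs the cascade of [1]:
$$
(J_is+b_i)s\theta_i+\tau_i=\Big(P_{m,i}+\frac{I_{m,i}}s\Big)\Big[\Big(P_{t,i}+\frac{I_{t,i}}s\Big)(\tau_i^d-\tau_i)-s\theta_i\Big].
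$$
The joints are coupled through the reference $\tau^d=-Vq$. The virtual stiffness $V$ is a constant real symmetric matrix with $V\succeq0$.

A joint quantity written without its index denotes the corresponding diagonal matrix. We write $\mathbb I$ for the identity and $^*$ for the conjugate transpose. Put $B=P_m+b$ and
$$
\begin{aligned}
N&=Js^2+Bs+I_m,\\
g&=(P_ms+I_m)(P_ts+I_t)=g_2s^2+g_1s+g_0,\\
m&=\mathbb I+K^{-1}N=m_2s^2+m_1s+m_0,\\
E&=s^2m+g.
\end{aligned}
$$
Eliminating $\theta$ gives $E\tau=g\tau^d-s^2Nq$. Hence the output impedance, defined by $-\tau=Z\,sq$, is
$$
Z=Z^0+\frac{TV}{s}=\frac Vs+sE^{-1}(N-mV). \tag{1}
$$
Here $Z^0=sE^{-1}N$ is the impedance during null impedance rendering, and $T=E^{-1}g$ is the torque tracking function.

Following [1], let $\alpha=g_1$ and $\beta=P_tI_m^2-bI_mI_t$. Also let $\zeta=B(\mathbb I+g_2)-J\alpha$. The damping and inertia bounds of [1] for null impedance are $\beta_i\ge0$ and $\zeta_i\ge0$.

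We make the following assumptions.

- Proportional gains are positive and integral gains are nonnegative.
- Each torque loop is stable when its output is locked. That is, $E_i$ is Hurwitz after one factor of $s$ is removed for each vanishing integral gain.
- Delay, saturation, dry friction, link-side damping and inertial coupling between rotors and links are neglected. The links belong to the load.

Thus $Z_i^0$ and $T_i$ are stable and proper, and $T_i(0)>0$.

The stability assumption holds whenever $\beta_i\ge0$ and $\zeta_i>0$. Indeed, Routh's criterion reduces to $\alpha_i\zeta_i+B_i\beta_i/K_i>0$ with two integrators and to $\zeta_i+B_iI_{m,i}/K_i>0$ with one. It always holds with none.

## IV. Passivity Analysis

A real rational impedance matrix $Z$ is passive, or positive real, if and only if the following hold [15]:

1. It has no poles in the open right half plane.
2. $Z(j\omega)+Z(j\omega)^*\succeq0$ whenever $j\omega$ is not a pole.
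3. Its poles on the imaginary axis, including infinity, are simple and have Hermitian positive semidefinite residues.

We repeatedly use one observation. For a real skew-symmetric matrix $X$, the Hermitian matrix $jX$ has zero trace, so
$$
jX\succeq0\quad\Longrightarrow\quad X=0. \tag{2}
$$

**Lemma 1.** *Let $Z_i^0$ and $T_i$ be any stable proper real rational functions with $T_i(0)>0$, and let $V\succeq0$. Then $Z=Z^0+TV/s$ is passive if and only if $Z(j\omega)+Z(j\omega)^*\succeq0$ for all $\omega>0$.*

*Proof.* It remains only to check that this inequality gives the required property of the residue $R=T(0)V$ at the origin. As $\omega\downarrow0$, we have $\omega(Z+Z^*)\to j(R^T-R)$. By (2), $R$ is symmetric. It is similar to $T(0)^{1/2}VT(0)^{1/2}$, so it is positive semidefinite. ∎

### A. Rendering a Given Coupled Spring

At $s=j\omega$ with $\omega>0$, the matrix $E$ is invertible. We may therefore test $\Pi(\omega)=E(Z+Z^*)E^*$ in place of $Z+Z^*$. The term $V/s$ in (1) is skew-Hermitian and $s^2$ is real, so
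$$
\Pi=j\omega\,(NE^*-EN^*)+j\omega\,(gVm^*-mVg^*).
$$
Direct multiplication gives
$$
\operatorname{Im}(N_i\bar E_i)=\operatorname{Im}\big(N_i\,\overline{(s^2+g_i)}\big)=-\omega(\beta_i+\zeta_i\omega^2).
$$
Therefore
$$
\Pi=2\omega^2(\beta+\zeta\omega^2)+j\omega\,(gVm^*-mVg^*). \tag{3}
$$

For real diagonal matrices $x$ and $y$, write $\langle x,y\rangle_\pm=xVy\pm yVx$. Collecting the powers of $\omega$ in (3) yields
$$
\Pi=j\omega\langle g_0,m_0\rangle_-+\omega^2\,(A+j\omega S+\omega^2C)+j\omega^5\langle g_2,m_2\rangle_-, \tag{4}
$$
where
$$
\begin{aligned}
A&=2\beta-\langle g_1,m_0\rangle_++\langle g_0,m_1\rangle_+,\\
S&=\langle g_1,m_1\rangle_--\langle g_2,m_0\rangle_--\langle g_0,m_2\rangle_-,\\
C&=2\zeta+\langle g_1,m_2\rangle_+-\langle g_2,m_1\rangle_+.
\end{aligned} \tag{5}
$$
The matrices $A$ and $C$ are symmetric, and $S$ is skew-symmetric. For $n=1$ the odd powers vanish, and $K^2A/2$ and $K^2C/2$ are the coefficients $d_4$ and $d_6$ of [1].

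The torque loop gain of joint $i$, with its output locked, is $L_i=g_i/(s^2m_i)$. Define its low-frequency and high-frequency constants by
$$
\ell_i=\lim_{s\to0}s^2L_i=\frac{K_iI_{m,i}I_{t,i}}{K_i+I_{m,i}},\qquad
h_i=\lim_{s\to\infty}s^2L_i=\frac{K_iP_{m,i}P_{t,i}}{J_i}.
$$

**Proposition 1.** *The system of Section III renders $V$ passively if and only if all of the following hold:*

- *(i) $\ell_i=\ell_k$ whenever $V_{ik}\ne0$.*
- *(ii) $h_i=h_k$ whenever $V_{ik}\ne0$.*
- *(iii) There is a real matrix $Y$ such that*
$$
Y-Y^T=S,\qquad \begin{bmatrix}A&Y\\Y^T&C\end{bmatrix}\succeq0. \tag{6}
$$

*For two joints, (iii) is equivalent to $A\succeq0$, $C\succeq0$ and*
$$
S_{12}^2\le A_{11}C_{22}+A_{22}C_{11}-2A_{12}C_{12}+2\sqrt{\det A\,\det C}. \tag{7}
$$

*Proof. Necessity.* Divide (4) by $\omega$ and let $\omega\downarrow0$. By (2), $\langle g_0,m_0\rangle_-=0$. Dividing by $\omega^5$ and letting $\omega\to\infty$ gives $\langle g_2,m_2\rangle_-=0$. The $(i,k)$ entries of these matrices are
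$$
V_{ik}\,m_{0,i}m_{0,k}(\ell_i-\ell_k)\qquad\text{and}\qquad V_{ik}\,m_{2,i}m_{2,k}(h_i-h_k).
$$
This proves (i) and (ii).

Now $\Phi(s)=A+sS-s^2C$ satisfies $\Phi(j\omega)\succeq0$ for $\omega>0$, and hence for all real $\omega$ by conjugation and continuity. We use the polynomial spectral factorization theorem [16]. It states that a real polynomial matrix with $\Phi(s)=\Phi(-s)^T$ and $\Phi(j\omega)\succeq0$ equals $W(-s)^TW(s)$ for some real polynomial matrix $W$.

Since $\operatorname{tr}\Phi(j\omega)=O(\omega^2)$, we have $W=W_0+sW_1$. The choice $Y=W_0^TW_1$ satisfies (6), because the block matrix is then $[W_0\ W_1]^T[W_0\ W_1]$.

*Sufficiency.* Multiply the block matrix in (6) by $[\mathbb I\ \ {-j\omega}\mathbb I]$ on the left and by its adjoint on the right. This gives $\Phi(j\omega)\succeq0$. By (i) and (ii), $\Pi=\omega^2\Phi(j\omega)$, so Lemma 1 applies.

*Two joints.* We have shown that (iii) is equivalent to $\Phi(j\omega)\succeq0$ for all $\omega$. The limits $\omega\to0$ and $\omega\to\infty$ force $A,C\succeq0$. The diagonal of $\Phi(j\omega)$ is then nonnegative, and
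$$
\det\Phi(j\omega)=\det A+(A_{11}C_{22}+A_{22}C_{11}-2A_{12}C_{12}-S_{12}^2)\,\omega^2+\omega^4\det C.
$$
This is nonnegative for all $\omega$ exactly when its middle coefficient is at least $-2\sqrt{\det A\det C}$. That is (7). ∎

**Remarks.**

- Conditions (i) and (ii) do not weaken as the coupling becomes small. For non-diagonal $V$, the passive tunings have measure zero.
- A joint with two integrators has $\ell_i>0$, while any other joint has $\ell_i=0$. Joints of these two kinds can never be coupled passively.
- If two coupled SEAs differ only in motor inertia, giving them the same gains violates (ii).

### B. Instability under Inertial Loads

A violation of the equalities can be exposed without any contact.

**Proposition 2.** *Suppose that (ii) fails. Alternatively, suppose that (i) fails, $V\succ0$, and all integral gains are positive. Then there is a constant symmetric $M\succ0$ such that the system with the load $M\ddot q=\tau$ has an exponentially growing oscillation.*

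*Proof.* Let $G=sZ$. It suffices to find a non-real zero of $\det(s^2M+G(s))$ with $\operatorname{Re}s>0$.

In the first case, put $\chi=1/s$ and use $G=K+E^{-1}\big(g(V-K)-s^2K\big)$. In the second, put $\chi=s$ and use (1). In both cases $G=G_0+\chi^2G_2+O(\chi^3)$ as $\chi\to0$, where respectively
$$
(G_0,G_2)=\big(K,\ h(V-K)-K^2J^{-1}\big)\quad\text{or}\quad\big(V,\ I_t^{-1}-\ell^{-1}V\big).
$$
Thus $G_0\succ0$. Split $G_2=G_s+G_a$ into its symmetric and skew-symmetric parts. The failed equality means that $G_a\ne0$.

For small $\varepsilon>0$, let $\Omega=1/\varepsilon$ in the first case and $\Omega=\varepsilon$ in the second. Set
$$
M=\Omega^{-2}(G_0-\varepsilon^2G_s)\succ0,\qquad s=j\Omega\sqrt{1+\varepsilon^2x},
$$
with the principal square root. Uniformly for $x$ in bounded subsets of $\mathbb C$, we have $\chi^2=-\varepsilon^2+O(\varepsilon^4)$ and
$$
-\varepsilon^{-2}\big(s^2M+G(s)\big)=xG_0+G_a+O(\varepsilon).
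$$

The matrix $G_0^{-1/2}G_aG_0^{-1/2}$ is real, skew-symmetric and nonzero. So $\det(xG_0+G_a)$ has a root $x=-j\mu$ with $\mu>0$. By Hurwitz's theorem on zeros of analytic functions, the determinant of the left side has a zero $x_\varepsilon\to-j\mu$. For small $\varepsilon$, the corresponding $s$ is non-real and
$$
\operatorname{Re}s=-\Omega\operatorname{Im}\sqrt{1+\varepsilon^2x_\varepsilon}>0. \qquad ∎
$$

### C. Rendering All Springs below a Bound

A designer usually needs one tuning to serve many springs. Call a positive diagonal matrix $\Lambda$ an *admissible bound* if $Z$ is passive for every real symmetric $V$ with $0\preceq V\preceq\Lambda$. This is the multi-joint counterpart of the K-width, the range of passively renderable stiffness.

For $\omega>0$, define
$$
t_i=\frac{T_i(j\omega)}{j\omega},\qquad a_i=\frac{\operatorname{Re}Z_i^0(j\omega)}{\Lambda_i},\qquad c_i=a_i+\operatorname{Re}t_i.
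$$
The conditions $a_i\ge0$ and $c_i\ge0$ are the single-joint tests for null impedance and for the spring $\Lambda_i$. When both hold, associate with joint $i$ the disc
$$
\mathcal D_i=\big\{z\in\mathbb C:\ |z-t_i-2a_i|\le2\sqrt{a_ic_i}\big\}. \tag{8}
$$

**Proposition 3.** *For the system of Section III, and more generally for any joints as in Lemma 1, the following are equivalent:*

- *(a) $\Lambda$ is an admissible bound.*
- *(b) $Z$ is passive for $V=0$ and for every $V=\Lambda^{1/2}vv^T\Lambda^{1/2}$, where $v$ is a real unit vector with at most three nonzero entries.*
- *(c) At every $\omega>0$, all $a_i$ and $c_i$ are nonnegative and the discs $\mathcal D_1,\dots,\mathcal D_n$ have a common point.*

*In particular, a bound is admissible if and only if its restriction to every set of at most three joints is admissible.*

The proof rests on a matrix lemma. For a probability vector $\pi$, write $\mathsf E\,t=\sum_i\pi_it_i$ and $\operatorname{Var}t=\sum_i\pi_i|t_i-\mathsf E\,t|^2$.

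**Lemma 2.** *Let $a_i\ge0$ and $t_i\in\mathbb C$ be any numbers with $c_i=a_i+\operatorname{Re}t_i\ge0$. Put $H(Q)=2a+tQ+Qt^*$. The following are equivalent:*

1. *$H(Q)\succeq0$ for all real symmetric $Q$ with $0\preceq Q\preceq\mathbb I$.*
2. *$H(vv^T)\succeq0$ for all real unit vectors $v$ with at most three nonzero entries.*
3. *$\operatorname{Var}t\le4\,\mathsf E a\,\mathsf E c$ for every probability vector $\pi$.*
4. *The discs (8) have a common point.*

*Proof.* Let 3′ denote statement 3 restricted to vectors $\pi$ with at most three nonzero entries. Define
$$
f_i(z)=|z-t_i|^2-4a_i\operatorname{Re}z=|z-t_i-2a_i|^2-4a_ic_i,
$$
so that $\mathcal D_i=\{f_i\le0\}$. Completing the square gives
$$
\min_z\sum_i\pi_if_i(z)=\operatorname{Var}t-4\,\mathsf E a\,\mathsf E c. \tag{9}
$$
Hence 4 ⇒ 3 ⇒ 3′. Clearly 1 ⇒ 2. Three implications remain.

*Part I: 2 ⇒ 3′.* Suppose that $\pi$ violates 3′. Put $x_i=\sqrt{\pi_i}$, $y=t^*x$ and $F=xy^*+yx^*$. The Hermitian matrix $F$ has rank at most two, and
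$$
\operatorname{tr}F=2\operatorname{Re}\mathsf E\,t,\qquad \operatorname{tr}F^2=2\operatorname{Re}\big[(\mathsf E\,t)^2\big]+2\,\mathsf E|t|^2.
$$
Since $\operatorname{Re}\mathsf E\,t=\mathsf Ec-\mathsf Ea$, it has the eigenvalue
$$
\mu=\mathsf Ec-\mathsf Ea-\sqrt{\operatorname{Var}t+(\mathsf Ec-\mathsf Ea)^2}<-2\,\mathsf Ea\le0.
$$
A unit eigenvector $u$ for $\mu$ lies in the range of $F$, so it vanishes outside the support of $\pi$. Moreover,
$$
x^*H(uu^*)x=2\,\mathsf Ea+u^*Fu<0.
$$
Write $u=Uv$, with $U$ diagonal unitary and $v$ real. Since $U$ commutes with $a$ and $t$, we have $H(vv^T)=U^*H(uu^*)U$. This contradicts 2.

*Part II: 3′ ⇒ 4.* The convex function $\max_if_i$ tends to infinity with $|z|$, so it has a minimizer $z_0$. At $z_0$, the origin lies in the convex hull of the gradients of those $f_i$ that attain the maximum.

By Carathéodory's theorem in the plane, at most three of these gradients are needed. Let $\pi$ give their weights. Then $z_0$ also minimizes $\sum_i\pi_if_i$. By (9) and 3′,
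$$
\max_if_i(z_0)=\sum_i\pi_if_i(z_0)\le0.
$$

*Part III: 4 ⇒ 1.* Let $z$ lie in every disc, and put $\sigma=\operatorname{Re}z$. The centre of $\mathcal D_i$ has real part $a_i+c_i\ge2\sqrt{a_ic_i}$, so $\sigma\ge0$. Also, $f_i(z)\le0$ gives $|t_i-z|\le2\sqrt{a_i\sigma}$.

For $x\in\mathbb C^n$, put $u=Qx$. Since $Q\succeq Q^2$, we have $x^*Qx\ge\|u\|^2$. Therefore
$$
\tfrac12x^*H(Q)x=x^*ax+\operatorname{Re}\big[x^*(t-z\mathbb I)u\big]+\sigma x^*Qx\ \ge\ \sum_i\big(\sqrt{a_i}\,|x_i|-\sqrt\sigma\,|u_i|\big)^2\ge0. \qquad ∎
$$

*Proof of Proposition 3.* For $V=\Lambda^{1/2}Q\Lambda^{1/2}$, we have $Z+Z^*=\Lambda^{1/2}H(Q)\Lambda^{1/2}$. Both (a) and (b) imply $a_i,c_i\ge0$, as is seen by taking $Q=0$ and $Q=e_ie_i^T$. Now apply Lemma 2 at each frequency, followed by Lemma 1. The last assertion follows from (b). ∎

## V. Analysis of the Renderable Range

### A. Effect of Dissimilar Joints

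Even when both equalities hold, the single-joint stiffness limits need not form an admissible bound. For a positive diagonal matrix $\kappa$, put
$$
\varphi(\kappa)=\frac{4\sqrt r}{(1+\sqrt r)^2},\qquad r=\frac{\max_i\kappa_i}{\min_i\kappa_i}.
$$
Then $\varphi(\kappa)\le1$, with equality only if all $\kappa_i$ agree.

**Lemma 3** (cf. [14]). *Let $\kappa$ and $\Lambda$ be positive diagonal matrices, and let $\eta>0$. Then $\kappa(\Lambda-V)+(\Lambda-V)\kappa\succeq0$ for all $0\preceq V\preceq\eta\Lambda$ if and only if $\eta\le\varphi(\kappa)$.*

*Proof.* The diagonal entries force $\eta\le1$. After congruence by $\Lambda^{-1/2}$, apply Lemma 2 with $a=\kappa$ and $t=-\eta\kappa$. The discs have real centres, so they meet exactly when their real diameters meet. These diameters are the intervals
$$
\big[\kappa_i(1-\sqrt{1-\eta})^2,\ \kappa_i(1+\sqrt{1-\eta})^2\big].
$$
They meet exactly when $\sqrt{1-\eta}\ge(\sqrt r-1)/(\sqrt r+1)$, which is the stated inequality. ∎

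**Proposition 4.** *Let $\eta>0$.*

*(a) Suppose that all $\beta_i>0$, and let $K_i^{\max}=K_i\beta_i/(\beta_i+\alpha_iK_i)$ be the stiffness limit of [1]. If $\eta K^{\max}$ is admissible, then $\eta\le\varphi(\kappa)$, where*
$$
\kappa_i=\frac{\alpha_i+\beta_i/K_i}{(1+I_{m,i}/K_i)^2}.
$$

*(b) Suppose that all integral gains vanish. Put $p_i=P_{m,i}P_{t,i}$ and $\hat K_i=(1+1/p_i)K_i$. Then $\eta\hat K$ is admissible if and only if $p_i$ and $K_i/J_i$ are both independent of $i$ and $\eta\le\varphi(BK^{-1})$.*

*Proof.* Below any positive bound there is a $V$ with no zero entries. Admissibility therefore forces all $\ell_i$ to agree and all $h_i$ to agree.

(a) We have $g_0=\ell_1m_0$ and $g_1m_0-g_0m_1=\alpha+K^{-1}\beta$. Substitution into (5) gives
$$
m_0^{-1}Am_0^{-1}=\kappa(K^{\max}-V)+(K^{\max}-V)\kappa.
$$
Since $A\succeq0$ is necessary, Lemma 3 gives the bound.

(b) Here $A=0$ and $S=Vp-pV$. Thus (6) holds exactly when $S=0$ and $C\succeq0$. The first condition forces all $p_i$ to agree. Equality of the $h_i$ then means equality of the $K_i/J_i$. Finally,
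$$
C=p_1\big[m_1(\hat K-V)+(\hat K-V)m_1\big],\qquad m_1=BK^{-1},
$$
and Lemma 3 completes the proof. ∎

In case (b), the static stiffness actually displayed is $p_1V/(1+p_1)$. It never exceeds $K$.

### B. Effect of Physical Damping

For one joint, an upper bound on damping arises only when both integrators are present [1]. Coupling removes this restriction.

To state the result, let $R_\lambda(b,\omega)$ be the scalar $(A+\omega^2C)/2$ for one joint with damping $b$ and virtual stiffness $\lambda$:
$$
R_\lambda=\beta-\lambda\Big(\alpha+\frac\beta K\Big)+\omega^2\Big[\zeta-\frac\lambda K(g_2B-J\alpha)\Big].
$$
This expression is affine in $b$.

**Proposition 5.**

*(a) Let $V_{ik}\ne0$ for some $i\ne k$, and fix all parameters except $b_i$. Whatever the gains, passivity fails for all sufficiently large $b_i$.*

*(b) Suppose that the joints and their gains are identical except for damping. Let $b_-$ and $b_+$ be the smallest and largest of the $b_i$. Then $\lambda\mathbb I$ is admissible if and only if, for all $b\in[b_-,b_+]$ and $\omega>0$,*
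$$
R_0\ge0,\qquad R_\lambda\ge0,\qquad \lambda^2|g(j\omega)|^2\,(b_+-b)(b-b_-)\le4K^2R_0R_\lambda.
$$

*Proof.* (a) The necessity part of Proposition 1 uses only $\Pi\succeq0$, so it applies whether or not the torque loops remain stable. By (5), $C_{ii}$ is affine in $b_i$ and $C_{kk}$ is constant. The entry $C_{ik}$ is affine in $b_i$ with nonzero slope $-V_{ik}g_{2,k}/K_i$. Hence $C_{ii}C_{kk}-C_{ik}^2\to-\infty$, which violates $C\succeq0$.

(b) Here $g$ is scalar. With $V=\lambda Q$, equation (3) becomes $\Pi/\omega^2=2a+tQ+Qt^*$, where
$$
a_i=R_0(b_i,\omega),\qquad t_i=\frac{\lambda\,\overline{g(j\omega)}\,m_i(j\omega)}{j\omega},\qquad c_i=R_\lambda(b_i,\omega).
$$
As $R_0$ and $R_\lambda$ are affine in $b$, the first two inequalities say that all $a_i$ and $c_i$ are nonnegative.

Apart from a term common to all joints, $t_i$ equals $\lambda\bar g\,b_i/K$. For weights $\pi$ with mean damping $b$, statement 3 of Lemma 2 therefore reads
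$$
\lambda^2|g|^2\sum_i\pi_i(b_i-b)^2\le4K^2R_0(b,\omega)R_\lambda(b,\omega).
$$
Averaging $(b_+-b_i)(b_i-b_-)\ge0$ shows that the sum is at most $(b_+-b)(b-b_-)$. For every $b\in[b_-,b_+]$, weights on the two extreme joints attain this value. ∎

### C. Design Guidelines

The two equalities constrain the gains, but they do not reduce the stiffness range that can be approached.

**Proposition 6.** *Fix arbitrary plants $(J_i,b_i,K_i)$ and numbers $0<\eta<1$, $w>0$, $z_m>0$ and $z_t\ge0$. Choose*
$$
P_{m,i}=\gamma J_i,\quad I_{m,i}=\gamma z_mJ_i,\quad P_{t,i}=\frac{w}{K_i},\quad I_{t,i}=wz_t\Big(\frac1{K_i}+\frac1{I_{m,i}}\Big). \tag{10}
$$
*For all sufficiently large $\gamma$, the torque loops are stable and $\eta K$ is an admissible bound. Conversely, under any tuning with at least one integrator in each joint, passivity requires $V\preceq K$.*

*Proof.* The gains (10) give $\ell_i=wz_t$ and $h_i=\gamma w$ for all $i$. So (i) and (ii) hold.

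Put $D=JK^{-1}$. Then $m_2=D$. As $\gamma\to\infty$, the following hold up to bounded terms:
$$
(g_2,g_1,g_0)=\gamma w\,(1,\ z_m+z_t,\ z_mz_t)\,D,\qquad (m_1,m_0)=\gamma\,(1,\ z_m)\,D.
$$
Also,
$$
\beta=\gamma^2wz_m^2DKD+O(\gamma),\qquad \zeta=\gamma^2wDKD+O(\gamma).
$$
Both are eventually positive, so the torque loops are stable. By (5), uniformly for $0\preceq V\preceq\eta K$,
$$
\begin{aligned}
A&=2\gamma^2wz_m^2\,D(K-V)D+O(\gamma),\\
C&=2\gamma^2w\,D(K-V)D+O(\gamma),\\
S&=O(\gamma).
\end{aligned}
$$
The terms of order $\gamma^2$ in $S$ vanish because $\langle D,D\rangle_-=0$. Since $K-V\succeq(1-\eta)K$, the choice $Y=S/2$ satisfies (6) for large $\gamma$.

For the converse, $T(0)=\mathbb I$. Thus $Z-V/s$ is stable and has the same Hermitian part as $Z$ on the imaginary axis, so it is passive. Consequently $v^T(sZ(s)-V)v\ge0$ for real $v$ and real $s>0$. Letting $s\to\infty$ gives $v^T(K-V)v\ge0$. ∎

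Rule (10) scales the velocity gains with the motor inertia and the proportional torque gain with the spring compliance. It requires $J_i$ and $K_i$. For the damping an upper bound is enough, since the estimates are uniform over bounded $b_i$.

## VI. Discussion

Table I compares the single-joint and coupled problems.

**Table I. Passive spring rendering under VSIC**

| | One joint [1] | Coupled joints |
|---|---|---|
| Form of the conditions | Scalar inequalities | Two equalities per coupled pair, and (6) |
| Passive tunings | Contain an open set | Have measure zero |
| Upper bound on damping | With two integrators | For all gains |
| Stiffness range when $\beta_i>0$ | Up to $K^{\max}$ | $\eta K^{\max}$ requires $\eta\le\varphi(\kappa)$ |

As an example, take two copies of the plant used in [1], with $J=0.2$, $b=3$ and $K=250$ in SI units. Give both joints $P_m=20$, $I_m=100$ and $P_t=5$. Choose $I_{t,1}=5$ and $I_{t,2}=50$. Then
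$$
\beta=\operatorname{diag}(48500,\,35000),\quad \zeta=\operatorname{diag}(2203,\,2023),\quad K^{\max}\approx\operatorname{diag}(61.1,\,21.3).
$$
Each joint satisfies the conditions of [1] strictly. The stiffness
$$
V=\begin{bmatrix}30&15\\15&10\end{bmatrix}
$$
satisfies $0\prec V\prec K^{\max}$. However, $\ell_2=10\,\ell_1$, and (4) gives
$$
\begin{aligned}
\Pi_{11}/\omega^2&=49360+3882.8\,\omega^2,\\
\Pi_{22}/\omega^2&=37200+3886\,\omega^2,\\
\Pi_{12}/\omega^2&=-36510-250.8\,\omega^2-j\,(94500/\omega+1188\,\omega).
\end{aligned}
$$
For $0<\omega\le2$ rad/s, the product of the first two expressions is below $3.43\times10^9$. The squared modulus of the third exceeds $36510^2+47250^2>3.56\times10^9$. So passivity fails throughout this band, and Proposition 2 provides a destabilizing inertia.

Hardware cannot satisfy an equality exactly, so it matters how much dissipation compensates for a small mismatch. Suppose that all integral gains are positive and that $A+j\omega S+\omega^2C\succeq\delta(1+\omega^2)\mathbb I$ for all $\omega$, with $\delta>0$. Choose $e>0$ such that $|E_i(j\omega)|^2\ge e(1+\omega^8)$ for all $i$ and $\omega$. Let $\varepsilon_0$ and $\varepsilon_\infty$ be the spectral norms of $\langle g_0,m_0\rangle_-$ and $\langle g_2,m_2\rangle_-$.

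A link-side damper $d$ on each joint adds $2dEE^*$ to $\Pi$. By (4), the smallest eigenvalue of the sum is at least
$$
(\delta\omega^2-\varepsilon_0\omega+2de)+\omega^8(\delta\omega^{-4}-\varepsilon_\infty\omega^{-3}+2de).
$$
Minimizing each bracket shows that passivity is restored whenever
$$
d\ \ge\ \frac1{2e}\max\Big\{\frac{\varepsilon_0^2}{4\delta},\ \frac{27\,\varepsilon_\infty^4}{256\,\delta^3}\Big\}.
$$
Approximate matching is therefore useful. This sufficient damping is quadratic in the low-frequency mismatch and quartic in the high-frequency one. Known link damping can also be included in $Z^0$, in which case Proposition 3 remains exact.

All results concern a constant $V$. For a Cartesian spring on a nonlinear mechanism, they describe the linearization at an unloaded equilibrium and do not certify large motions. Proposition 2 asserts that some inertia is destabilizing, and that inertia may be far from the inertia of a particular robot.

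## VII. Conclusion

We have determined which coupled springs can be rendered passively by SEAs under velocity-sourced impedance control, within the standard linear model. Passivity of the individual joints is insufficient, because coupled torque loops must also agree in two constants. A linear matrix inequality then decides passivity for a given spring, and tests on at most three joints decide it for a whole range of springs. With matched gains, any collection of SEAs can render all springs up to any fixed fraction, less than one, of its physical stiffness matrix.
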